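# On Hölder Material Derivatives for the Disjoint Displacement–Traction Problem: A Proof by Difference Quotients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bittner's theorem on material derivatives in linear isotropic elasticity. Let $k\ge 2$ and $0<\phi<1$. A bounded $C^{k+1}$-domain in $\mathbb R^3$ is moved by the flow of a $C^{k+1}$-vector field. Its clamped boundary part is nonempty and has positive distance from the loaded part. The volume and surface loads are of class $C^{k-1,\phi}$ and $C^{k,\phi}$. The theorem says that the classical solution, pulled back to the initial domain, is continuously differentiable in the flow parameter in every $C^{k,\varphi}$-norm with $\varphi<\phi$. The derivative lies in $C^{k,\phi}$ and solves a second elasticity problem, in whose printed form we correct one sign.

Given the classical solutions, the only result on elliptic equations that we use is the Schauder a priori estimate for the Lamé system on a fixed domain. No $H^1$-sensitivity analysis, implicit function theorem or solvability theorem for the differentiated equation is needed. With the same loads, the argument also covers domains and vector fields of class $C^{k,\phi}$. An example shows that $\varphi=\phi$ cannot be allowed in general.

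## Introduction

A turbine blade that fails by low cycle fatigue usually begins to crack at its surface. Models for the probability of such a failure therefore integrate a nonlinear function of the stress over the boundary of the component [8]. To differentiate this integral with respect to the shape, one has to control the gradient of the displacement up to the boundary. A material derivative in $H^1$ does not give this control.

The central theorem of Bittner's dissertation [4, Theorem 6.3.9] does give it, in Hölder norms, for sufficiently smooth domains and loads with separated clamped and loaded boundary parts. The purpose of this note is to prove that theorem with fewer tools.

### Background and earlier work

There are three established ways to differentiate the solution of a boundary value problem with respect to the domain. Each starts by pulling the problem back to a reference domain.

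The first applies the implicit function theorem to the transformed equation; see Simon [12], Henry [10] and Henrot and Pierre [9, Chapter 5]. Recent applications to scalar equations in Hölder spaces are [5] and [2, Lemma 4.2]. The method adapts to elasticity, and it is the shortest earlier route to Bittner's theorem that we know.

The second bounds difference quotients in $H^1$, extracts a weak limit and identifies it by uniqueness; see Sokołowski and Zolésio [13]. Baumann and Sturm [3, Theorem 2.5] do this for elasticity, using quotients with a moving base point. Their argument is the closest in form to ours. They take convergence in $C^1$ as an assumption, in a setting where the two boundary parts may meet. We do not treat that setting.

The third is the method of [4, Chapters 5 and 6]. There the derivative is first constructed in $H^1$ from an abstract theory of parameter dependent variational equations. Its equation is then solved in $C^{k,\phi}$, with Schauder constants that are uniform over the moving domains. Finally, a transfer theorem based on compact embeddings improves the topology. Uniform Schauder bounds and compactness had been combined before by Gottschalk and Schmitz [8] to prove the existence of optimal shapes.

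### Motivation

The implicit function theorem cannot be applied at the exponent $\phi$ of the data, because its conclusion is false there (Proposition 4.2). One has to lower the exponent to $\varphi$, prove that the transformed loads are continuously differentiable in the corresponding Hölder norms, and show that the elasticity operator is onto. Afterwards one returns to the exponent $\phi$ to obtain the regularity of the derivative.

A Lipschitz bound, on the other hand, does hold at the exponent $\phi$, and it needs only an a priori estimate. It makes the quotients
$$
\frac{u^s-u^t}{s-t}
$$
of the transported solutions relatively compact in $C^{k,\varphi}$. Their limit can then be identified pointwise, by ordinary calculus. This one limit gives the derivative, a solution of its equation and its $C^{k,\phi}$-regularity. Since both $s$ and $t$ move, it gives the continuity of the derivative as well. That last observation is Peano's [11].

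The table compares the three proofs. In each of them the solutions $u_t$ are given, as they are in the statement of [4].

| Step | Bittner [4] | Implicit function theorem | This note |
|---|---|---|---|
| Schauder estimate | uniform in the domain | fixed domain | fixed domain |
| $H^1$-sensitivity analysis, uniform Korn inequality | needed | no | no |
| Differentiability of the loads in a Hölder norm | no | needed | no |
| Solvability for data other than the given loads | needed | needed | no |
| Separate regularity argument for the derivative | needed | needed | no |
| Abstract differentiation theorem | needed | needed | no |

The individual devices are classical. Our contribution is to arrange them so that the last five steps disappear.

### Outline and contributions

*Section 1* states the Schauder estimate and removes its lower order term.

*Section 2* transforms the problem to the initial domain.

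*Section 3* proves the theorem and derives the shape derivative of local cost functionals. The complete proof consists of Lemma 1.2, Section 2 and the three steps following Theorem 3.1.

*Section 4* adds two complements, both with unchanged assumptions on the loads:

- the domain and the vector field need only be of class $C^{k,\phi}$;
- differentiability can fail in the $C^{k,\phi}$-norm.

## 1 Linearized Elasticity in Hölder Spaces

**Notation.** We fix an integer $k\ge2$, an exponent $0<\phi<1$ and Lamé constants $\lambda,\mu>0$. The norm of $C^{m,\alpha}$ is written $\|\cdot\|_{m,\alpha}$, and $C^{m,0}=C^m$. A subscript $c$ indicates compact support. We put $(Dv)_{ij}=\partial_jv_i$ and take the divergence of a matrix field row by row. For a matrix $M$ and a vector field $v$ let
$$
M^\sigma=\lambda\operatorname{tr}(M)\,\mathrm{Id}+\mu(M+M^\top),\qquad \sigma(v)=(Dv)^\sigma,\qquad \varepsilon(v)=\tfrac12(Dv+Dv^\top).
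$$

**Assumption.**

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded, connected, open set of class $C^{k+1}$ with outward unit normal $\vec n$. Its boundary $\Gamma$ is the disjoint union of two compact sets $\Gamma_D\neq\emptyset$ and $\Gamma_N$.

The baseline designs $\mathcal O^b_{k+1}$ of [4] satisfy (A1). We work with the spaces
$$
X=\{v\in C^{k,\phi}(\overline\Omega,\mathbb R^3): v=0\text{ on }\Gamma_D\},\qquad
Y=C^{k-2,\phi}(\overline\Omega,\mathbb R^3)\times C^{k-1,\phi}(\Gamma_N,\mathbb R^3)
$$
and the operator
$$
A:X\to Y,\qquad Av=\bigl(-\operatorname{div}\sigma(v),\ \sigma(v)\vec n\bigr).
$$

We use the Arzelà–Ascoli theorem in the following form [7, Lemma 6.36]: for $0\le\varphi<\phi$, every bounded sequence in $X$ has a subsequence that converges in $C^{k,\varphi}$. The limit lies in $X$, because Hölder bounds survive pointwise convergence.

**Theorem 1.1** (Schauder estimate; Agmon, Douglis and Nirenberg [1, Theorem 9.3]). *Assume (A1), where a boundary of class $C^{k,\phi}$ is sufficient. Then there is a constant $C$ such that*
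$$
\|v\|_X\le C\bigl(\|Av\|_Y+\|v\|_\infty\bigr)\qquad\text{for all }v\in X.
$$

This estimate concerns one operator with constant coefficients on one domain, and it makes no assertion about existence. The algebraic hypotheses of [1] are checked in the Appendix. The usual compactness argument, combined with Kirchhoff's uniqueness proof, removes the last term.

**Lemma 1.2.** *Assume (A1). There is $K>0$ such that $\|v\|_X\le K\|Av\|_Y$ for all $v\in X$. In particular, $A$ is injective.*

*Proof.* Otherwise there are $v_j\in X$ with $\|v_j\|_X=1$ and $\|Av_j\|_Y\to0$. A subsequence converges in $C^2$ to some $v\in X$ with $Av=0$. Integration by parts gives
$$
0=\int_\Omega\sigma(v):Dv\,dx=\int_\Omega\lambda(\operatorname{div}v)^2+2\mu|\varepsilon(v)|^2\,dx .
$$
Hence $\varepsilon(v)=0$, so $v(x)=a+b\times x$ on the connected set $\Omega$. A nonzero field of this form vanishes at most on a line. But $v$ vanishes on $\Gamma_D$, which is a nonempty open part of the surface $\Gamma$. Thus $v=0$. Along the subsequence, Theorem 1.1 now gives $1\le C(\|Av_j\|_Y+\|v_j\|_\infty)\to0$, a contradiction. ∎

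## 2 The Velocity Method

**Assumptions.**

**(A2)** $V\in C^{k+1}_c(\mathbb R^3,\mathbb R^3)$.

**(A3)** $f\in C_c^{k-1,\phi}(\mathbb R^3,\mathbb R^3)$ and $g\in C_c^{k,\phi}(\mathbb R^3,\mathbb R^3)$.

In [4] these fields are given on the closure of a bounded $C^{k+1}$-domain $\Omega^{ext}\supset\Omega$, and $V$ is tangent to $\partial\Omega^{ext}$. That situation is included. The fields have compactly supported extensions of the same class [7, Lemma 6.37], and the choice of extension is irrelevant because the flow preserves $\overline{\Omega^{ext}}$.

Let $T_t$ be the flow of $V$, so that $\partial_tT_t=V\circ T_t$ and $T_0=\mathrm{id}$. We write $\Omega_t$, $\Gamma_{D,t}$, $\Gamma_{N,t}$ for the images of $\Omega$, $\Gamma_D$, $\Gamma_N$ under $T_t$, and $\vec n_t$ for the outward unit normal of $\Omega_t$. Every $\Omega_t$ satisfies (A1). The state $u_t\in C^{k,\phi}(\overline{\Omega_t},\mathbb R^3)$ is the solution of
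$$
\begin{aligned}
-\operatorname{div}\sigma(u_t)&=f&&\text{in }\Omega_t,\\
u_t&=0&&\text{on }\Gamma_{D,t},\\
\sigma(u_t)\vec n_t&=g&&\text{on }\Gamma_{N,t}.
\end{aligned}\tag{P1}
$$
As in [4, Theorem 6.3.9], the states belong to the data of the theorem. Their existence is classical: the weak solution lies in $W^{k+1,p}$ for every finite $p$, and hence in $C^{k,\phi}$; see [6, Section 6.3] and [1, Theorem 10.5]. We set
$$
u^t=u_t\circ T_t\in X,\qquad u=u_0 .
$$

### 2.1 Transformation to the initial domain

Put
$$
F_t=DT_t,\qquad \gamma_t=\det F_t>0,\qquad N_t=\gamma_tF_t^{-\top},\qquad \omega_t=|N_t\vec n| .
$$
For every matrix field $S$ of class $C^1$ on $\overline{\Omega_t}$, the Piola transform [6, Section 1.7] satisfies
$$
\operatorname{div}\bigl((S\circ T_t)N_t\bigr)=\gamma_t\,(\operatorname{div}S)\circ T_t,\qquad N_t\vec n=\omega_t\,\vec n_t\circ T_t. \tag{2.1}
$$
The first identity follows from the chain rule, $\operatorname{div}N_t=0$ and $F_tN_t^\top=\gamma_t\mathrm{Id}$. The second is the transformation rule for normals. Define
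$$
P_tv=(Dv\,F_t^{-1})^\sigma N_t,\qquad
A_tv=\bigl(-\operatorname{div}P_tv,\ (P_tv)\vec n\bigr),\qquad
b_t=\bigl(\gamma_t\,f\circ T_t,\ \omega_t\,g\circ T_t\bigr).
$$
Then $A_0=A$ and $P_tu^t=(\sigma(u_t)\circ T_t)N_t$. So (2.1) turns (P1) into
$$
A_tu^t=b_t. \tag{2.2}
$$

### 2.2 Difference quotients of the data

For $s\neq t$ let
$$
A_{s,t}=\frac{A_s-A_t}{s-t},\qquad b_{s,t}=\frac{b_s-b_t}{s-t}.
$$
With $\operatorname{div}_\Gamma V=\operatorname{div}V-\langle DV\vec n,\vec n\rangle$ we also set
$$
\begin{gathered}
f_V=Df\,V+f\operatorname{div}V,\qquad g_V=Dg\,V+g\operatorname{div}_\Gamma V,\\
G_v=(\operatorname{div}V)\,\sigma(v)-(Dv\,DV)^\sigma-\sigma(v)\,DV^\top .
\end{gathered}\tag{2.3}
$$

**Lemma 2.1.** *Assume (A1)–(A3).*

*i) There is $L>0$ such that $\|b_{s,t}\|_Y\le L$ and $\|A_{s,t}v\|_Y\le L\|v\|_X$ for all $v\in X$ and all $s\ne t$ in $[-1,1]$.*

*ii) Let $v\in X$ be fixed. As $s,t\to0$ with $s\neq t$, we have, in the sense of uniform convergence,*
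$$
b_{s,t}\to(f_V,g_V),\qquad A_{s,t}v\to(-\operatorname{div}G_v,\ G_v\vec n).
$$

*Proof.* In this proof a dot denotes the partial derivative in $t$ at fixed $x$. Call a family $(a_t)_{|t|\le1}$ of functions on $\overline\Omega$, or in charts on $\Gamma_N$, *$m$-regular* if it is bounded in $C^{m,\phi}$ and its $x$-derivatives up to order $m$ are continuous in $(t,x)$. Sums, products and smooth functions of $m$-regular families are $m$-regular.

If $\dot a_t$ is $m$-regular, the pointwise formula
$$
\frac{a_s-a_t}{s-t}=\int_0^1\dot a_{t+\theta(s-t)}\,d\theta \tag{2.4}
$$
may be differentiated $m$ times under the integral. The quotient is therefore bounded in $C^{m,\phi}$. By uniform continuity, it tends to $\dot a_0$ in $C^m$ as $s,t\to0$.

By (A2), the flow is of class $C^{k+1}$ in $(t,x)$. In particular,
$$
T_t\text{ is }k\text{-regular, and Lipschitz continuous uniformly for }|t|\le1. \tag{2.5}
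$$
By the chain rule, $h\circ T_t$ is then $m$-regular for every $h\in C_c^{m,\phi}(\mathbb R^3)$ with $0\le m\le k$. Thus $F_t$ and $\dot F_t=(DV\circ T_t)F_t$ are $(k-1)$-regular.

The coefficients of the first order operator $P_t$, and the factors $\gamma_t$ and $\omega_t$, are smooth functions of the invertible matrix $F_t$ and, in the case of $\omega_t$, of the unit vector $\vec n\in C^{k-1,\phi}$. So they and their $t$-derivatives are $(k-1)$-regular. It follows that the two components of
$$
\dot b_t=\bigl(\dot\gamma_t\,f\circ T_t+\gamma_t\,(Df\,V)\circ T_t,\ \ \dot\omega_t\,g\circ T_t+\omega_t\,(Dg\,V)\circ T_t\bigr)
$$
are $(k-2)$-regular and $(k-1)$-regular, respectively.

Now apply (2.4) to $b_t$ and to the coefficients of $P_t$. This proves i). Since $k-1\ge1$, it also proves the convergence in ii), with limits $\dot b_0$ and $(-\operatorname{div}\dot P_0v,\ (\dot P_0v)\vec n)$. Finally, $F_0=\mathrm{Id}$ and $\dot F_0=DV$ give
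$$
\partial_t(F_t^{-1})\big|_{t=0}=-DV,\qquad \dot\gamma_0=\operatorname{div}V,\qquad \dot N_0=(\operatorname{div}V)\,\mathrm{Id}-DV^\top,\qquad \dot\omega_0=\langle\dot N_0\vec n,\vec n\rangle=\operatorname{div}_\Gamma V .
$$
Hence $\dot b_0=(f_V,g_V)$ and $\dot P_0v=G_v$. ∎

## 3 Material and Shape Derivatives

### 3.1 Material derivatives in Hölder spaces

**Theorem 3.1** (Bittner [4, Theorem 6.3.9]). *Let $k\ge2$ and $0<\phi<1$, and assume (A1)–(A3). Let $I$ be an open interval containing $0$. For $t\in I$ let $u_t\in C^{k,\phi}(\overline{\Omega_t},\mathbb R^3)$ be the solution of (P1).*

*i) For every $t\in I$ the problem*
$$
\begin{aligned}
-\operatorname{div}\sigma(q_t)&=f_V+\operatorname{div}G_{u_t}&&\text{in }\Omega_t,\\
q_t&=0&&\text{on }\Gamma_{D,t},\\
\sigma(q_t)\vec n_t&=g_V-G_{u_t}\vec n_t&&\text{on }\Gamma_{N,t}
\end{aligned}\tag{P2}
$$
*has exactly one solution $q_t\in C^{k,\phi}(\overline{\Omega_t},\mathbb R^3)$. Here $g_V$ is formed with the normal $\vec n_t$.*

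*ii) For every $0\le\varphi<\phi$, the map $I\to C^{k,\varphi}(\overline\Omega,\mathbb R^3)$, $t\mapsto u^t=u_t\circ T_t$, is continuously differentiable in the norm topology. Its derivative is*
$$
q^t=q_t\circ T_t\in C^{k,\phi}(\overline\Omega,\mathbb R^3).
$$

*Proof.* Fix $0\le\varphi<\phi$. For $s\ne t$ put
$$
w_{s,t}=\frac{u^s-u^t}{s-t}\in X .
$$
Subtracting equation (2.2) at $t$ from the same equation at $s$ gives
$$
A_sw_{s,t}=b_{s,t}-A_{s,t}u^t. \tag{3.1}
$$

*Step 1: The quotients are bounded.* Choose $0<\delta\le\min\{1,1/(2KL)\}$ with $[-\delta,\delta]\subset I$, and let $|s|,|t|\le\delta$. Lemmas 1.2 and 2.1 i) give $\|v\|_X\le K\|A_sv\|_Y+KL|s|\,\|v\|_X$. Therefore
$$
\|v\|_X\le2K\|A_sv\|_Y\qquad\text{for all }v\in X,\ |s|\le\delta .
$$
Applied to (2.2), this yields $\|u^t\|_X\le2K(\|b_0\|_Y+L)$. Applied to (3.1), it then yields
$$
\|w_{s,t}\|_X\le2KL\bigl(1+\|u^t\|_X\bigr)\le C \tag{3.2}
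$$
with $C$ independent of $s$ and $t$. In particular, $\|u^t-u\|_X\le C|t|$.

*Step 2: The quotients converge.* Rewrite (3.1) as
$$
Aw_{s,t}=b_{s,t}-A_{s,t}u-\bigl[A_{s,t}(u^t-u)+(A_s-A)w_{s,t}\bigr].
$$
By Step 1 and Lemma 2.1 i), the bracket has $Y$-norm at most $LC(|t|+|s|)$. By Lemma 2.1 ii), it follows that
$$
Aw_{s,t}\to\bigl(f_V+\operatorname{div}G_u,\ g_V-G_u\vec n\bigr)\quad\text{uniformly as }s,t\to0. \tag{3.3}
$$
Take any sequence $(s_j,t_j)\to(0,0)$ with $s_j\ne t_j$. By (3.2) and the Arzelà–Ascoli theorem, a subsequence of $w_{s_j,t_j}$ converges in $C^{k,\varphi}$ to some $q_0\in X$. Since $k\ge2$, (3.3) shows that $q_0$ solves (P2) at $t=0$. Since $A$ is injective, there is no other solution in $X$. All these subsequences thus have the same limit, and so
$$
w_{s,t}\to q_0\quad\text{in }C^{k,\varphi}\text{ as }s,t\to0,\ s\neq t .
$$

*Step 3: Conclusion.* Let $\tau\in I$. The domain $\Omega_\tau$ satisfies (A1), and $T_s(\Omega_\tau)=\Omega_{\tau+s}$. We may therefore apply Steps 1 and 2 with $\Omega_\tau$ as the initial domain. This proves i) at $t=\tau$, and it shows that the difference quotients of $s\mapsto u_{\tau+s}\circ T_s$ converge to $q_\tau$.

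Now $u^{\tau+s}=(u_{\tau+s}\circ T_s)\circ T_\tau$, and composition with the fixed diffeomorphism $T_\tau$ is a bounded linear map from $C^{k,\varphi}(\overline{\Omega_\tau})$ to $C^{k,\varphi}(\overline\Omega)$. Hence
$$
w_{s,t}\to q^\tau\quad\text{in }C^{k,\varphi}\text{ as }s,t\to\tau,\ s\ne t. \tag{3.4}
$$
The choice $t=\tau$ shows that $q^\tau$ is the derivative at $\tau$, for every $\tau\in I$.

For continuity, let $\eta>0$. By (3.4), we have $\|w_{s,t}-q^\tau\|_{k,\varphi}\le\eta$ for all $s\neq t$ in some open interval around $\tau$. Letting $s\to t$ gives $\|q^t-q^\tau\|_{k,\varphi}\le\eta$ on that interval. ∎

**Remark 3.2** (A sign in (P2)). In [4, Proposition 6.3.5] the term $\sigma(u)DV^\top$ of $G_u$ is printed with a plus sign, as is its counterpart in the volume load. The minus sign in (2.3) is the one that agrees with the weak formulation in [4, Section 6.2] and with [3, (2.25)].

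A dilation confirms it. Let $\Gamma_N\ne\emptyset$, and suppose that near $\overline\Omega$ we have $V(x)=x$, $f=0$ and $g$ equal to a nonzero constant. For small $t$ the state is $u_t(y)=e^tu(e^{-t}y)$. Hence the material derivative at $t=0$ is $u$, whose traction is $g$. Formula (2.3) gives $g_V=2g$ and $G_u=\sigma(u)$, so indeed $g_V-G_u\vec n=g$. The plus sign would give $-g$.

### 3.2 Shape derivatives of local cost functionals

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $\mathcal F_{vol},\mathcal F_{sur}\in C^1(\mathbb R^3\times\mathbb R^3\times\mathbb R^{3\times3})$ and*
$$
J(\Omega_t)=\int_{\Omega_t}\mathcal F_{vol}(x,u_t,\sigma(u_t))\,dx+\int_{\partial\Omega_t}\mathcal F_{sur}(x,u_t,\sigma(u_t))\,dS .
$$
*Then $t\mapsto J(\Omega_t)$ is continuously differentiable on $I$. With $z=(x,u,\sigma(u))$ and $\dot z=(V,\ q_0,\ \sigma(q_0)-(Du\,DV)^\sigma)$, its derivative at $t=0$ is*
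$$
\int_\Omega\bigl(\mathcal F_{vol}(z)\operatorname{div}V+D\mathcal F_{vol}(z)\dot z\bigr)\,dx+\int_\Gamma\bigl(\mathcal F_{sur}(z)\operatorname{div}_\Gamma V+D\mathcal F_{sur}(z)\dot z\bigr)\,dS .
$$

*Proof.* Let $z_t=(T_t,\ u^t,\ (Du^tF_t^{-1})^\sigma)$. A change of variables gives
$$
J(\Omega_t)=\int_\Omega\gamma_t\,\mathcal F_{vol}(z_t)\,dx+\int_\Gamma\omega_t\,\mathcal F_{sur}(z_t)\,dS .
$$
By Theorem 3.1, both integrands have $t$-derivatives that are continuous in $(t,x)$. We may thus differentiate under the integral signs. ∎

## 4 The Regularity Requirements

### 4.1 Domains and vector fields of class $C^{k,\phi}$

Bittner [4, Section 8.3] proposes to transfer the results to domains and vector fields that are only as smooth as the state. For Theorem 3.1 this takes one further estimate, provided that the assumptions on the loads are kept.

**Proposition 4.1.** *Replace $C^{k+1}$ by $C^{k,\phi}$ in (A1) and (A2), and keep (A3). If $u_t\in C^{k,\phi}(\overline{\Omega_t},\mathbb R^3)$ solves (P1) for every $t\in I$, then both conclusions of Theorem 3.1 hold.*

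*Proof.* Given the states, the argument above uses the smoothness of the geometry only in three ways: $V\in C^{k,\phi}$, every $\Omega_t$ is of class $C^{k,\phi}$, and (2.5) holds. It is therefore enough to establish the bounds in (2.5) on all of $\mathbb R^3$. They imply that every $T_t$ is a $C^{k,\phi}$-diffeomorphism.

We recall the standard argument. The flow is of class $C^k$ in $(t,x)$, and it is the identity outside the support of $V$. For $|t|\le1$, the $x$-derivatives of $T_t$ of orders $1,\dots,k$ are thus uniformly bounded, and those of orders $0,\dots,k-1$ are uniformly Lipschitz continuous. A partial derivative $Z_t$ of $T_t$ of order $k$ satisfies
$$
\partial_tZ_t=(DV\circ T_t)Z_t+R_t,\qquad Z_0=0 .
$$
Here $R_t$ is a sum of products of a factor $(\partial^\alpha V)\circ T_t$, $2\le|\alpha|\le k$, with derivatives of $T_t$ of orders $1,\dots,k-1$. So $R_t$ and $DV\circ T_t$ are bounded in $C^{0,\phi}$. For $d(t)=|Z_t(x)-Z_t(y)|$ we obtain
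$$
d(t)\le C|x-y|^\phi+C\,\Bigl|\int_0^td(r)\,dr\Bigr| .
$$
Gronwall's inequality gives $d(t)\le Ce^{C}|x-y|^\phi$ for $|t|\le1$. ∎

### 4.2 The loss in the Hölder exponent

**Proposition 4.2.** *For every $\Omega$ satisfying (A1) there are $V$, $f$ and $g$ satisfying (A2) and (A3) such that $t\mapsto u^t$ is not differentiable at $t=0$ in the norm of $C^{k,\phi}$.*

*Proof.* Place the origin in $\Omega$. Choose $U\in C_c^{k+1,\phi}(\Omega,\mathbb R^3)$ whose first component satisfies $\partial_1^kU_1=(x_1)_+^{1+\phi}$ near $0$. Choose $V\in C_c^\infty(\Omega,\mathbb R^3)$ with $V=e_1$ near $0$, and put $f=-\operatorname{div}\sigma(U)$ and $g=0$. Then $\Omega_t=\Omega$ and $u_t=U$ for all $t$. For small $x$ and $t$ we have $u^t(x)=U(x+te_1)$.

A derivative in $C^{k,\phi}$ would have to equal $q_0$. For small $t>0$, the first component of $\partial_1^k(w_{t,0}-q_0)$ near $0$ is
$$
r_t(x)=\frac{(x_1+t)_+^{1+\phi}-(x_1)_+^{1+\phi}}{t}-(1+\phi)(x_1)_+^{\phi}.
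$$
We have $r_t(0)=t^\phi$ and $r_t(-te_1)=0$. The $\phi$-Hölder seminorm of $r_t$ is therefore at least $1$, and $w_{t,0}$ does not converge to $q_0$ in $C^{k,\phi}$. ∎

## 5 Conclusions

Under (A1)–(A3), the Schauder estimate on a fixed domain makes the transported state locally Lipschitz continuous in $t$ with values in $C^{k,\phi}$. Compactness and uniqueness then give all assertions of Bittner's theorem, with the sign of Remark 3.2. The Hölder exponent is lowered only in the compactness step, and Proposition 4.2 shows that this loss cannot be avoided in general.

The separation of $\Gamma_D$ from $\Gamma_N$ is needed for Theorem 1.1. We make no claim for boundary parts that meet.

## Appendix: The Hypotheses of the Schauder Estimate

Theorem 9.3 of [1] gives the estimate up to a boundary portion of class $C^{k,\phi}$ for an elliptic system whose boundary operator satisfies the complementing condition on that portion. We use the weights $s_i=0$ and $t_j=2$, with $r_h=-2$ on $\Gamma_D$ and $r_h=-1$ on $\Gamma_N$. The boundary coefficients are constant on $\Gamma_D$ and linear in $\vec n\in C^{k-1,\phi}$ on $\Gamma_N$, as required. The two parts have positive distance, so $\overline\Omega$ has a finite cover by open sets each of which meets at most one of them. The local estimates add up to Theorem 1.1.

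The algebraic conditions are well known, and we recall their verification. The symbol $\mu|\xi|^2\mathrm{Id}+(\lambda+\mu)\xi\xi^\top$ has determinant $\mu^2(\lambda+2\mu)|\xi|^6$. This gives uniform ellipticity and the root condition.

By isotropy, the complementing condition need only be checked in the half-space $x_3>0$. Let
$$
v=z(x_3)\,e^{i(\xi_1x_1+\xi_2x_2)},\qquad(\xi_1,\xi_2)\in\mathbb R^2\setminus\{0\},
$$
be a solution of $\operatorname{div}\sigma(v)=0$ that decays exponentially as $x_3\to\infty$. Suppose that $v=0$ or $\sigma(v)e_3=0$ at $x_3=0$. We have to show that $v=0$. The field $\sigma(v)\bar v$ depends only on $x_3$, so
$$
\partial_3\bigl(\sigma(v)\bar v\bigr)_3=\operatorname{div}\bigl(\sigma(v)\bar v\bigr)=\lambda|\operatorname{div}v|^2+2\mu|\varepsilon(v)|^2 .
$$
Under either boundary condition, the integral of the left side over $0<x_3<\infty$ vanishes. Thus $\varepsilon(v)=0$ and $v$ is affine. Since $v$ decays, it is zero.

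## Bibliography

[1] S. Agmon, A. Douglis and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* 17 (1964), 35–92.

[2] M. Barkatou and M. El Morsalani. Perimeter-regularized critical shapes in the class $\mathcal O_C$: core-normal transfer and first-order return-map response. arXiv:2611.14859, 2026.

[3] P. Baumann and K. Sturm. Minimisation of peak stresses with the shape derivative. arXiv:2402.12978, 2024.

[4] L. Bittner. *On Shape Calculus with Elliptic PDE Constraints in Classical Function Spaces.* Dissertation, Bergische Universität Wuppertal, 2018. arXiv:2001.06297.

[5] L. Cavallina. Analysis of two-phase shape optimization problems by means of shape derivatives. arXiv:1904.10690, 2019.

[6] P. G. Ciarlet. *Mathematical Elasticity. Volume I: Three-Dimensional Elasticity.* North-Holland, 1988.

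[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Second edition, Springer, 1983.

[8] H. Gottschalk and S. Schmitz. Optimal reliability in design for fatigue life. *SIAM J. Control Optim.* 52 (2014), 2727–2752. arXiv:1210.4954.

[9] A. Henrot and M. Pierre. *Shape Variation and Optimization: A Geometrical Analysis.* European Mathematical Society, 2018.

[10] D. Henry. *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations.* Cambridge University Press, 2005.

[11] G. Peano. Sur la définition de la dérivée. *Mathesis* (2) 2 (1892), 12–14.

[12] J. Simon. Differentiation with respect to the domain in boundary value problems. *Numer. Funct. Anal. Optim.* 2 (1980), 649–687.

[13] J. Sokołowski and J.-P. Zolésio. *Introduction to Shape Optimization: Shape Sensitivity Analysis.* Springer, 1992.
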